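# Distributed Dynamic Programming without a Unique Fixed Point: Generic Convergence for Finitely Many States under Randomly Perturbed Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsekas proved that asynchronous distributed dynamic programming converges for a monotone mapping that has a unique fixed point, provided the synchronous iterates approach that point from a lower and an upper bound. We remove both uniqueness and synchronous convergence, and ask only that the mapping be monotone and preserve a bounded box. In exchange, the state space is finite, each node holds one state, and the timing has a random component. Delays are bounded. The random component may act arbitrarily rarely, but it must let the spacing of each node's computations, and of each link's transmissions, range over an interval whose endpoints have ratio greater than two.

For all but countably many values of a constant added to the mapping, the algorithm then converges with probability one to a stable fixed point. No added constant is needed if the mapping is continuous and all its fixed points are stable, as in undiscounted problems whose Bellman equation has a finite solution. Examples show that the factor two cannot be lowered, and that the exceptional constants and the two restrictions on states cannot be dispensed with.

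## 1. Introduction

A distributed algorithm that runs while its data change has no control over its initial conditions. It is therefore useful to know that it will settle down from whatever values its buffers contain. For dynamic programming, Proposition 1 of Bertsekas [1] gives this guarantee when the fixed point is unique and attracts the synchronous iteration. These hypotheses can fail in shortest path problems with cycles of zero length, and in undiscounted control problems and games. The synchronous iteration may then oscillate forever.

Later work has relaxed the hypotheses in several ways. The nested box theorem [2], [3] and its ultrametric and quantitative relatives [4], [5] dispense with monotonicity, but still require the synchronous iteration to converge. Least fixed points of monotone mappings can be computed from a suitable start, such as the bottom of a lattice; see [6] for a recent treatment. Multiple fixed points and general initial conditions are allowed in [7] for linear iterations and in [8] for nonexpansive ones, given a relaxation step or a further structural condition. In a monotone Boolean network, a suitable order of updates leads to a fixed point [9], [10], but there the order is unconstrained and there are no delays.

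Our result is closest in spirit to Hirsch's theorem [11] that generic precompact orbits of a strongly monotone flow approach the set of equilibria. We borrow from that theory the comparison of a trajectory with its own time shifts. The observation that timing noise can destroy cycles of Boolean networks appears in [12]. To our knowledge, no earlier theorem gives convergence of the delayed algorithm, from arbitrary initial values, for real valued mappings assumed only to be monotone and bounded.

We prove such a theorem for finitely many states, one per node, under randomly perturbed timing and for a generic additive constant. Section 2 describes the mappings and Section 3 the timing. Section 4 contains the convergence proof, and shows that the amount of timing variation it requires cannot be reduced.

## 2. Problem Formulation

Let $S=\{1,\dots,n\}$. Functions on $S$ are vectors, ordered componentwise, and a scalar added to a vector is added to each component. As in [1], the problem is to find a fixed point of

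$$T(J)(x)=\inf_{u\in U(x)}H(x,u,J),$$

where $H$ is nondecreasing in $J$. We use only that $T$ is *monotone*, meaning that $J\le J'$ implies $T(J)\le T(J')$, and that it maps a set

$$K=K_1\times\dots\times K_n$$

into itself, where each $K_i\subset\mathbb R$ is nonempty and compact.

The main case is a box $K=[\underline J,\bar J]$. A box is preserved exactly when

$$\underline J\le T(\underline J),\qquad T(\bar J)\le \bar J. \tag{1}$$

This is condition (15) of [1]. We do not assume condition (16) of [1], which says that $T^k(\underline J)$ and $T^k(\bar J)$ converge to the same fixed point.

When $K$ is a box, let $\Pi$ be the componentwise projection onto $K$, and define

$$T_\theta(J)=T(\Pi J)+\theta,\qquad J\in\mathbb R^n,\quad \theta\in\mathbb R. \tag{2}$$

If (1) is strict in every component and $|\theta|$ is small, the algorithm never leaves $K$. In a problem with additive costs, (2) then just adds $\theta$ to the cost per stage.

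Call a fixed point $J$ *stable* if there are $W^-,W^+\in K$, arbitrarily close to $J$, such that

$$W^-\le T(W^-),\qquad T(W^+)\le W^+, \tag{3}$$

and $[W^-,W^+]$ contains a neighborhood of $J$ relative to $K$. For $T_\theta$, read $\mathbb R^n$ in place of $K$.

**Example 1 (Undiscounted Problems):** The mappings of shortest path problems, total cost stochastic control problems and stochastic games, when real valued, are monotone and nonexpansive in the maximum norm. If such a mapping has a fixed point, every cube $K$ centered there satisfies (1). Every fixed point $J\in K$ is stable: take $W^\pm=\Pi(J\pm\delta)$.

**Example 2 (Finite Precision):** If $K$ is finite, then $T$ is continuous and every fixed point $J$ is stable: take $W^\pm=J$.

**Example 3 (A Persistent Oscillation):** Let $K=[0,1]^2$ and

$$T(J)=\big(\psi(J(2)),\psi(J(1))\big),\qquad \psi(z)=\min\{1,\max\{0,3z-1\}\}.$$

Call a value *low* if it is at most $1/3$ and *high* if it is at least $2/3$. For $|\theta|<1/3$, each component of $T_\theta$ turns a low input into a low output and a high input into a high output. The synchronous iteration from $(0,1)$ therefore oscillates for all these $\theta$. Thus perturbing the mapping does not by itself produce convergence.

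## 3. A Model for Distributed Computation with Random Timing

Node $i$ is responsible for state $i$. The value $T(J)(i)$ depends only on $J(i)$ and on the $J(j)$ with $j$ in a set $N(i)$ of neighbors. Node $i$ keeps its own estimate in a buffer $B_{ii}$, and the value last received from $j\in N(i)$ in a buffer $B_{ij}$. The initial content of $B_{ij}$ is an arbitrary fixed element of $K_j$.

We index buffers by $v$ or $w$, and write $X(t)$ for the vector of their contents. Define a monotone mapping $F$ as follows: $F_{ii}(X)$ is the $i$th component of $T$ evaluated on the buffers of node $i$, and $F_{ij}(X)=X_{jj}$ for $j\ne i$. The fixed points of $F$ are the vectors $X_{ij}=J(j)$ with $J=T(J)$.

An *operation* on buffer $v$ with start time $s$ and *duration* $d$ has *output* $F_v(X(s))$, which is written into $v$ at the completion time $s+d$. It is a computation if $v=ii$ and a transmission otherwise. These are the update rules of [1]. As in [3], operations may overlap, so a link may carry several messages at once. Simultaneous events are ordered by a fixed rule. The *gap* of an operation is the time from its start to the next start on the same buffer.

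**Assumption (A):** There is $P>0$ such that the first operation on each buffer starts at a fixed time in $[0,P]$, and all durations and gaps lie in $(0,P]$.

This implies Assumption (A) of [1] with constant $2P$. List the operations in order of start time. The buffer and start time of each operation are determined by the durations and gaps of its predecessors in the list.

**Assumption (R):** For each buffer $v$ there are numbers $d_v>0$, $a_v>0$ and

$$b_v>2a_v, \tag{4}$$

and a measure $\mu_v$ whose support contains $\{d_v\}\times[a_v,b_v]$, with the following property. Given all preceding operations, the conditional law of the pair (duration, gap) of an operation on $v$ is at least $\mu_v$.

The mass of $\mu_v$ may be arbitrarily small. For instance, an adversary who knows the past may choose each pair, except that with probability $10^{-9}$ the duration is $d_v$ and the gap is uniform on $[a_v,b_v]$. No relation is required between the time scales of different buffers, or between durations and gaps.

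Under (R), almost surely infinitely many operations have gap above $\min_v a_v/2$. Only finitely many of these can start in a bounded interval, so the start times tend to infinity.

The *live values* of state $j$ are the contents of the buffers $B_{ij}$, together with the outputs of unfinished operations on those buffers. The algorithm *converges to $J$* if, for each $j$, all live values of state $j$ tend to $J(j)$. We use three elementary facts of the kind used in [1].

1) If $W\le T(W)$ and all live values are at least the corresponding components of $W$, this remains so. The symmetric statement holds if $T(W)\le W$.

2) For each $t$, from some later time on, every live value of state $j$ is the output of a computation at node $j$ started after $t$.

3) Run two monotone mappings satisfying $T'+\epsilon\le T''$, where $\epsilon\ge0$, with the same timing and initial contents. Then each computation outputs at least $\epsilon$ more in the second run than in the first.

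Facts 1 and 3 follow by induction over operations. Fact 2 holds because, by (A), the content of a buffer at a time $s>3P$ comes from an operation started no earlier than $s-3P$.

## 4. Convergence Analysis

**Proposition 1:** Let $T:K\to K$ be monotone, and let Assumptions (A) and (R) hold.

(a) Suppose $K$ is a box, and use the same law of timing for every $\theta$. For all $\theta$ outside a countable set, the algorithm run with $T_\theta$ converges with probability one to a stable fixed point of $T_\theta$. The exceptional set may depend on $T$, the initial contents and the law of timing.

(b) Suppose $T$ is continuous on $K$, and run the algorithm with $T$ itself. With probability one, the live values tend to a fixed point of $T$ along some sequence of times $t_k\to\infty$. If every fixed point is stable, the algorithm converges to a fixed point with probability one.

The proof rests on three lemmas. The idea is to retime a given run so that increases occur on schedule while decreases are postponed more and more. The new run then dominates the maximum of the old one over a growing window of time. The first lemma shows that a single buffer can be retimed in this way using only permitted gaps.

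We use repeatedly that, if $b>2a>0$, then

$$\text{every number greater than } a \text{ is a sum of numbers in }(a,b). \tag{5}$$

Indeed, the intervals $(ma,mb)$, $m\ge1$, cover $(a,\infty)$.

**Lemma 1:** Let $a,b,c>0$ and $\kappa>1$ satisfy

$$a<(2-\kappa)c,\qquad (1+\kappa)c<b. \tag{6}$$

For $k\in\mathbb Z$, let $y_k$ be real, let $r_k=r_0+kc$, and let $q_k\ge r_k$ satisfy $c\le q_{k+1}-q_k\le\kappa c$. Put $I_k=[r_k,q_{k+1})$. Then there are times $s_j$ and labels $k(j)$, $j\in\mathbb Z$, such that

$$a<s_{j+1}-s_j<b, \tag{7}$$

$$r_{k(j)}\le s_j\le q_{k(j)}, \tag{8}$$

$$y_{k(j)}\ge y_l\quad\text{whenever } I_l \text{ meets }[s_j,s_{j+1}). \tag{9}$$

If $q_k=r_k$ for all $k\le k_0$, the selected times below $r_{k_0+1}$ are exactly the $r_k$ with $k\le k_0$, and $r_k$ has label $k$.

**Proof:** Call $k$ *active* at time $s$ if $s\in I_k$. The active set is always finite and nonempty. Let the *leader* be the active index with greatest $y_k$, breaking ties in favor of the larger index. The real line splits into maximal intervals $[e,f)$ on which the leader is constant.

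Suppose the leader changes from $k'$ to $k$ at time $e$. Call the change an *arrival* if $e=r_k$. Otherwise $k$ was already active, so $y_{k'}\ge y_k$, and $k'$ must have just become inactive. Thus $e=q_{k'+1}$. Since $k$ is still active, $k\ge k'+1$, and hence $e\le q_k$. Call such a change an *expiry*. In both cases

$$r_k\le e\le q_k. \tag{10}$$

An interval with leader $k$ that ends with an expiry has length $q_{k+1}-e\ge c$. An interval that begins and ends with arrivals also has length at least $c$. So an interval shorter than $c$ begins with an expiry and ends with an arrival. Its predecessor has length at least $c$, and a leader whose value is at least as large.

Merge each short interval into its predecessor, keeping the predecessor's leader. Each resulting piece $[e,f)$, with leader $k$, has length at least $c$ and satisfies (10). Also $y_k\ge y_l$ for every $l$ active anywhere in the piece. For an unmerged piece, $f\le q_k+\kappa c$. For a merged piece, $f<q_k+(1+\kappa)c$ and $f$ is one of the $r_l$. In either case $f-q_k<b$.

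We now select times in each piece and give them the label $k$. If $f-e<b$, select only $e$. Otherwise put $z=\min\{q_k,f-c\}$, so that $c\le f-z<b$. We claim that $z-e>a$. If $z=f-c$, this follows from $b>2c$. If $z=q_k$, there are three cases.

- The piece is unmerged. Then $q_k-e\ge b-\kappa c>c$.
- The piece is merged and begins with an arrival. Then $f-e$ is a multiple of $c$ exceeding $2c$, so $q_k-e>3c-(1+\kappa)c>a$.
- The piece is merged and begins with an expiry. Then $e$ is one of the $q_l$. Also $e<q_k$, because $f-q_k<b\le f-e$. Hence $q_k-e\ge c$.

By (5), we can subdivide $[e,z]$ into steps with lengths in $(a,b)$. Select all subdivision points, including $e$ and $z$.

The selected times of each piece lie in $[e,q_k]$, and (7)–(9) follow. Under the final hypothesis, each $k\le k_0$ is the only active index on $[r_k,r_{k+1})$. A piece therefore begins at $r_k=q_k$ and covers that interval, and $r_k$ is its only selected time. Q.E.D.

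We next fix a periodic *reference timing* on the whole real line. Choose rational $c_v\in(a_v,b_v/2)$ with $d_v/c_v\notin\mathbb Z$, and let $Q$ be a positive common multiple of the $c_v$. Operations on $v$ have duration $d_v$ and start at

$$r_{v,k}=\phi_v+kc_v,\qquad k\in\mathbb Z.$$

Choose the phases $\phi_v$ so that no start coincides with a completion, and neither occurs at a multiple of $Q$. By periodicity, all starts and completions are at least some $\gamma>0$ away from events of the other kind.

A *configuration* lists the buffer contents and the outputs of the reference operations in progress at time $0$, or equivalently at any multiple of $Q$. The configurations form a compact space, a finite product of the sets $K_i$. A *rest configuration* is one whose live values all agree with a fixed point of $T$.

A *plan* of length $m\ge1$ is a deterministic timing with these properties:

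- Operations on $v$ have duration $d_v$ and gaps in $(a_v,b_v)$.
- No start coincides with a completion.
- Outside the possibly empty interval $(Q,mQ-P)$, the starts are those of the reference timing.

Since $d_v\le P$, a plan maps configurations at time $0$ to configurations at time $mQ$. This map is continuous if $T$ is. Plans can be concatenated, so their maps form a semigroup $\mathcal G$. It contains the map $\Phi$ given by one period of the reference timing.

**Lemma 2:** If $T$ is continuous, then for every configuration $\xi$, the closure of $\mathcal G\xi$ contains a rest configuration.

**Proof:** By compactness and Zorn's lemma, this closure contains a minimal nonempty closed $\mathcal G$-invariant set $\mathcal M$. In turn, $\mathcal M$ contains a minimal nonempty closed $\Phi$-invariant set $\mathcal M_0$. Minimality gives $\Phi(\mathcal M_0)=\mathcal M_0$. Hence there is a run $X(t)$, $t\in\mathbb R$, with the reference timing, whose configurations at all multiples of $Q$ lie in $\mathcal M_0$. Put

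$$y_{v,k}=F_v(X(r_{v,k})),\qquad W_v=\sup_k y_{v,k}.$$

Every buffer content in this run is an earlier output, so $X(t)\le W$. Thus $y_{v,k}\le F_v(W)$ for all $k$, and

$$W\le F(W). \tag{11}$$

Fix $\epsilon>0$. Some output $y_{v,k}$ exceeds $W_v-\epsilon$, and it is a continuous function of the configuration at the preceding multiple of $Q$. In a compact minimal system, every orbit visits each nonempty open set with bounded gaps. Consequently,

$$\text{every sufficiently long interval of indices contains an } l \text{ with } y_{v,l}>W_v-\epsilon. \tag{12}$$

*Retiming the run.* Choose $\kappa>1$ so that (6) holds for every triple $(a_v,b_v,c_v)$ and $(\kappa-1)P\le\gamma/2$. Set

$$\beta(t)=t+(\kappa-1)\max\{t-Q,0\},\qquad q_{v,k}=\beta(r_{v,k}).$$

Lemma 1, applied to each buffer, gives times $s_{v,j}$ with labels. Before time $Q$ these are the reference starts.

Move each later time by less than $\gamma/4$ to a time $s'_{v,j}>Q$, keeping the gaps in $(a_v,b_v)$. A generic choice ensures that these starts and their completions avoid one another and all reference events. Leave the earlier times unchanged. Continue the reference run from time $Q$ using the starts $s'_{v,j}$ and durations $d_v$.

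We claim that

$$\text{an operation on } v \text{ with label } k \text{ outputs at least } y_{v,k}. \tag{13}$$

For operations started before $Q$ there is equality. For the others, use induction on the start time. Consider operation $(v,j)$, with label $k$, and any buffer $w$. Let $l$ satisfy

$$r_{w,l}+d_w<r_{v,k}<r_{w,l+1}+d_w,$$

so that $X_w(r_{v,k})=y_{w,l}$. Both inequalities have margin at least $\gamma$. Since the slopes of $\beta$ lie in $[1,\kappa]$,

$$q_{v,k}\le\beta(r_{w,l+1}+d_w)-\gamma\le q_{w,l+1}+d_w-\gamma/2.$$

Together with (8), this gives

$$r_{w,l}+\gamma\le s_{v,j}-d_w\le q_{w,l+1}-\gamma/2. \tag{14}$$

Operation $(v,j)$ finds in buffer $w$ the output of the earlier operation $(w,h)$ for which

$$s'_{w,h}<s'_{v,j}-d_w<s'_{w,h+1}.$$

By (14), $s_{w,h}<q_{w,l+1}$ and $s_{w,h+1}>r_{w,l}$. So $[s_{w,h},s_{w,h+1})$ meets $[r_{w,l},q_{w,l+1})$. By (9) and the induction hypothesis, the value found is at least $y_{w,l}$. This holds for every $w$, and monotonicity of $F$ proves (13).

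The active indices at time $s$ form an interval whose length tends to infinity, because $s-\beta^{-1}(s)\to\infty$. By (9), (12) and (13), all sufficiently late outputs on $v$ exceed $W_v-\epsilon$. For large $m$, the same is true of all buffer contents and pending outputs at time $mQ$.

*Returning to the reference timing.* Keep the starts before $mQ$. For each buffer, use (5) to join the last of them to a reference start in $((m+1)Q,(m+2)Q)$, choosing intermediate starts generically. Follow the reference timing thereafter. This is a plan of length $m+m_0$, where $m_0=2+\lceil P/Q\rceil$. The number of operations started in its last $m_0$ periods is bounded independently of $m$ and $\epsilon$.

Let $\omega$ be a modulus of continuity of $F$ with $\omega(\epsilon)\ge\epsilon$. If a vector $Y$ of buffer contents satisfies $Y\ge W-\epsilon$, then by (11),

$$F(Y)\ge F(\min\{Y,W\})\ge W-\omega(\epsilon).$$

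Applying this a bounded number of times, we see that the final configuration of the plan falls below $W$ by an amount that tends to zero with $\epsilon$. That configuration belongs to $\mathcal M$.

By compactness, $\mathcal M$ contains a configuration in which every content and pending output of each buffer $v$ is at least $W_v$. Such configurations form a closed set, which is $\mathcal G$-invariant by (11). By minimality this set contains all of $\mathcal M$. Hence $y_{v,k}\ge W_v$ for all $v,k$, and equality holds by the definition of $W$. Thus $X(t)\equiv W$ and $F(W)=W$, so the reference run is at rest. Q.E.D.

**Lemma 3:** Let $T$ be continuous, and let (A) and (R) hold. For each $\delta>0$ there are $L,p>0$ with the following property. For every $t\ge P$, given the operations started by time $t$, the probability is at least $p$ that at some time in $[t,t+L]$ all live values are within $\delta$ of one fixed point.

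**Proof:** By Lemma 2, each configuration is carried by some plan to a distance less than $\delta$ from a rest configuration. The same plan serves nearby configurations, so finitely many plans serve them all.

Choose $\epsilon>0$ so small that moving each event of any of these plans by less than $\epsilon$ preserves three things: the order of each start and completion, the order of completions on each buffer, and the position of each event relative to the plan's endpoints. Such moves do not change the map of the plan.

Put $t'=t+2P+3Q$. We prescribe nominal durations $d_v$ and nominal gaps for the operations that start after $t$. The next start on $v$ is already known and lies in $(t,t+P]$. Using (5), join it to $t'+r$, where $r$ is a reference start on $v$ in $(-P-2Q,-P-Q)$. Then follow the reference timing, shifted by $t'$, up to the first start after $t'$.

If these events occur within $\epsilon$ of their nominal times, the operations in progress at $t'$ are those of the shifted reference timing. The system therefore has a configuration at $t'$. From there, prescribe the first of our plans that serves this actual configuration. This is consistent with the gaps already prescribed, since all plans share their first start after time $0$ on each buffer.

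The whole prescription takes at most some fixed time $L$ and involves at most some fixed number $n_0$ of operations. Each nominal pair is determined by preceding operations. The prescription succeeds if each actual duration and gap is within $\epsilon/(n_0+1)$ of its nominal value.

The segment $\{d_v\}\times[a_v,b_v]$ is a compact subset of the support of $\mu_v$. So balls of radius $\epsilon/(n_0+1)$ centered on it have $\mu_v$-measure at least some $\pi>0$, uniformly in the center and in $v$. By (R), we may take $p=\pi^{n_0}$. Q.E.D.

**Proof of Proposition 1:** We begin with (b). Apply Lemma 3 on successive intervals of length $L$, for each of $\delta=1,1/2,1/3,\dots$. Almost surely, for each such $\delta$, the live values are within $\delta$ of a fixed point at arbitrarily late times. The fixed points form a compact set, so the live values tend to one of them, say $J$, along a sequence $t_k\to\infty$.

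If $J$ is stable, the live values enter each interval $[W^-,W^+]$ in the definition of stability, and stay there by Fact 1. This proves (b).

For (a), run all the $T_\theta$ with the same timing and initial contents. Let $\underline L_\theta(i)$ and $\overline L_\theta(i)$ be the lower and upper limits of the outputs of the computations at node $i$. For each $\theta$ these are bounded random variables. By Fact 3, for $\epsilon>0$,

$$\underline L_{\theta+\epsilon}\ge\underline L_\theta+\epsilon,\qquad \overline L_{\theta+\epsilon}\ge\overline L_\theta+\epsilon. \tag{15}$$

Round $T_\theta$ upward in each component by setting

$$\hat T=\epsilon\lceil T_\theta/\epsilon\rceil.$$

This mapping is monotone, has finite range, and satisfies $T_\theta\le\hat T\le T_{\theta+\epsilon}$. It preserves a finite product set containing its range and the initial contents. By (b) and Example 2, its run converges almost surely. That run lies between the runs of $T_\theta$ and $T_{\theta+\epsilon}$, so

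$$\overline L_\theta\le\underline L_{\theta+\epsilon}\quad\text{almost surely}. \tag{16}$$

We finish with a device familiar from statistical mechanics, that of discarding the jumps of a monotone function of the parameter. The function

$$\ell(\theta)=E\sum_i\underline L_\theta(i)$$

is finite and nondecreasing, so it has at most countably many discontinuities. Let $\theta$ be a continuity point. The vectors $\underline L_{\theta\pm\epsilon}$ are monotone in $\epsilon$, and the expectations of their component sums tend to $\ell(\theta)$. Hence they tend to $\underline L_\theta$ almost surely as $\epsilon\downarrow0$. By (16), applied with $\epsilon=1/k$,

$$\overline L_\theta=\underline L_\theta=:J\quad\text{almost surely}.$$

By Fact 2, the algorithm converges to $J$.

It remains to show, without continuity, that $J$ is a stable fixed point. Set

$$W^+=\underline L_{\theta+\epsilon}-\epsilon/2,\qquad W^-=\overline L_{\theta-\epsilon}+\epsilon/2.$$

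By (15), $W^-\le J-\epsilon/2$ and $W^+\ge J+\epsilon/2$. Both tend to $J$ as $\epsilon\downarrow0$; for $W^-$ use $\underline L_{\theta-\epsilon}\le\overline L_{\theta-\epsilon}\le J$.

By Fact 2, the live values of the run of $T_{\theta+\epsilon}$ are eventually at least $W^+$. Therefore $\underline L_{\theta+\epsilon}\ge T_\theta(W^+)+\epsilon$, which gives $T_\theta(W^+)\le W^+$. Symmetrically, $W^-\le T_\theta(W^-)$. Thus

$$W^-\le T_\theta(W^-)\le T_\theta(J)\le T_\theta(W^+)\le W^+.$$

Letting $\epsilon\downarrow0$ gives $T_\theta(J)=J$, and the vectors $W^\pm$ show that $J$ is stable. Q.E.D.

For Examples 1 and 2, no perturbation of the mapping is needed. Nor do we need a relaxation step or an aperiodicity condition.

**Proposition 2:** Let (A) and (R) hold, and let $T$ be monotone.

(a) If $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive in the maximum norm and has a fixed point, the algorithm converges to a fixed point with probability one, from any initial contents.

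(b) If $T:K\to K$ with $K$ finite, the algorithm reaches a fixed point, and stays there, after a time whose distribution has an exponential tail.

**Proof:** For (a), apply Proposition 1(b) to a cube as in Example 1 that contains the initial contents. For (b), take $\delta$ in Lemma 3 smaller than the distance between any two distinct points of any $K_i$. The probability that the algorithm is not at rest by time $P+kL$ is then at most $(1-p)^k$. Q.E.D.

We now show that the constant in (4) is the smallest possible, and that three other restrictions are needed.

**Proposition 3:**

(a) Let $1<\rho<2$. There is a two-node system satisfying (A) and (R), except that one buffer has $b_v=\rho a_v$, in which the algorithm for Example 3 almost surely fails to converge for every $|\theta|<1/3$. It also fails for the nonexpansive mapping $T(J)=(J(2),J(1))$.

(b) Under (A) and (R), the exceptional set in Proposition 1(a) can be nonempty, even for continuous $T$.

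(c) If one node updates two states together, or if there are infinitely many nodes, convergence can fail for every $|\theta|<1/3$.

**Proof:** (a) Choose $0<\delta<(2-\rho)/12$. Node 1 computes at times $s_1=1,s_2,\dots$, with gaps uniform on $[1,\rho]$. Operations on the other three buffers begin at time $0$ and have gaps uniform on $[\delta,3\delta]$. All gaps are independent. Transmissions from node 2 to node 1 last $\rho$, so several are in flight at once. All other operations last $\delta$. Initially $B_{12}$ contains $0$ and the other buffers contain $1$.

The first output of node 1 is low, since no message has yet reached it. The second is high, since it uses a message sent no later than time $1$.

For $k\ge3$, trace the value read at $s_k$ back through $B_{12}$, $B_{22}$ and $B_{21}$. It derives from the content of $B_{11}$ at a time in

$$[s_k-\rho-11\delta,\ s_k-\rho-2\delta]\subset(s_{k-2}+\delta,\ s_{k-1}+\delta).$$

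Throughout the latter interval, $B_{11}$ holds output number $k-2$. The outputs therefore alternate between low and high forever. The same argument applies to $T(J)=(J(2),J(1))$.

(b) Let all durations be $1/2$, with independent gaps uniform on $[1,3]$. On $K=[0,1]\times[-1,0]\times[0,1]$, define

$$T(J)=\Big(\tfrac12J(1),\ \tfrac12J(2),\ \big[J(3)+g(J(1))+h(J(2))\big]_0^1\Big),$$

where the brackets denote projection onto $[0,1]$. Choose continuous nondecreasing $g,h$, vanishing at zero, such that for $m!\le k<(m+2)!$,

$$g(2^{-k})=1/m\quad(m\ge2\text{ even}),\qquad h(-2^{-k})=-1/m\quad(m\ge1\text{ odd}).$$

Start from $(1,-1,0)$. At a large time $t$, node 3 holds values $2^{-k}$ and $-2^{-k'}$ with $t/4\le k,k'\le2t$. So for large $m$ and $4\,m!\le t<(m+1)!/2$, the increment $g+h$ equals

$$\frac{(-1)^{m+1}}{m(m-1)}.$$

Node 3 computes more than $m^2$ times in this interval. Its estimate therefore visits both $0$ and $1$ infinitely often, and $\theta=0$ is exceptional.

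(c) A single node holding both states of Example 3, with nonoverlapping computations, performs the synchronous iteration. This oscillates from $(0,1)$.

For infinitely many nodes, use the timing of (b) and $T(J)(i)=\psi(J(i+1))$, $i\ge1$. For $m!\le i<(m+1)!$, initialize state $i$ to $1$ if $m$ is even and to $0$ if $m$ is odd. Tracing a value back through one computation and one transmission takes between $1$ and $7$ time units. So at a large time $t$, node 1 is low or high according to the initial value of a state between $t/8$ and $2t$. It is therefore low and high infinitely often. Q.E.D.

## 5. Conclusions

With finitely many states, one per node, and timing that satisfies (A) and (R), the distributed algorithm needs neither a unique fixed point nor a convergent synchronous iteration. Monotonicity and an invariant box give convergence for all but countably many additive constants. For continuous mappings whose fixed points are all stable, no constant need be added. The factor two in the timing assumption cannot be lowered, even at a single buffer.

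When the hypotheses of [1] do hold, that theorem still covers general state spaces and every admissible schedule. Proposition 3 shows that this generality cannot survive their removal. Our limit may depend on the timing and the initial contents, and when there are several fixed points it need not be the optimal cost function. We have not obtained a rate of convergence in Proposition 1, nor settled the boundary case $b_v=2a_v$.

## References

[1] D. P. Bertsekas, "Distributed Dynamic Programming", Proc. 20th IEEE Conference on Decision and Control, 1981; also IEEE Trans. on Automatic Control, Vol. 27, 1982, pp. 610–616. Equation numbers refer to the conference version.

[2] D. P. Bertsekas, "Distributed Asynchronous Computation of Fixed Points", Mathematical Programming, Vol. 27, 1983, pp. 107–120.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

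[4] A. J. T. Gurney, "Asynchronous Iterations in Ultrametric Spaces", arXiv:1701.07434, 2017.

[5] H. R. Feyzmahdavian and M. Johansson, "Asynchronous Iterations in Optimization: New Sequence Results and Sharper Algorithmic Guarantees", arXiv:2109.04522, 2021.

[6] V. K. Garg and R. Garg, "Computing Least Fixed Points with Overwrite Semantics in Parallel and Distributed Systems", arXiv:2602.10486, 2026.

[7] B. Lubachevsky and D. Mitra, "A Chaotic Asynchronous Algorithm for Computing the Fixed Point of a Nonnegative Matrix of Unit Spectral Radius", J. ACM, Vol. 33, 1986, pp. 130–150.

[8] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially Asynchronous, Parallel Algorithms for Network Flow and Other Problems", SIAM J. Control and Optimization, Vol. 28, 1990, pp. 678–710.

[9] T. Melliti, D. Regnault, A. Richard, and S. Sené, "Asynchronous Simulation of Boolean Networks by Monotone Boolean Networks", arXiv:1606.05172, 2016.

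[10] J. Aracena, M. Gadouleau, A. Richard, and L. Salinas, "Fixing Monotone Boolean Networks Asynchronously", Information and Computation, Vol. 274, 2020, 104540.

[11] M. W. Hirsch, "Stability and Convergence in Strongly Monotone Dynamical Systems", J. Reine Angew. Math., Vol. 383, 1988.

[12] K. Klemm and S. Bornholdt, "Stable and Unstable Attractors in Boolean Networks", Physical Review E, Vol. 72, 2005, 055101.
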